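\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Reweighting an Unknown Sampler in High Dimension:\\
the Sample Complexity of the Fredholm Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Points drawn from an unknown density $p$ on $\R^d$ are to be weighted so that they
integrate functions against another density $q$. Que and Belkin wrote this problem as a
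Fredholm equation and distinguished two settings. In Type I there is a sample from $q$.
In Type II only the values of $q$ at the given points are known. Their convergence rates
become informative only when the sample size is exponential in $d$.

We determine the sample complexity of both settings, up to a constant in the exponent,
when $q$ is an unknown well-conditioned log-concave density and $p$ is an arbitrarily
rough density that overlaps with it. To integrate bounded Lipschitz functions to accuracy
$\eps$, Type I takes $d^{\Theta(1/\eps^2)}$ points and Type II takes
$d^{\Theta(\sqrt d/\eps)}$. If the values of $q$ are replaced by the scores
$\nabla\log q$, the complexity returns to $d^{\Theta(1/\eps^2)}$. The polynomial bounds
are attained by quadratic programs with one fixed kernel.

The upper bounds rest on a sharp, dimension-free Jackson inequality. Under every
$1$-strongly log-concave measure, a function $f$ lies within
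$\|\nabla f\|_2/\sqrt{k+1}$ of a polynomial of degree at most $k$.

We also show that the Fredholm estimator FIRE learns a smooth density ratio from
polynomially many points, in a class where learning the density takes
$d^{\Theta(\sqrt d)}$.
\end{abstract}

\section{Introduction}

Importance sampling has no curse of dimensionality of its own. If $x_1,\dots,x_n$ are
drawn from $p$ and the ratio $r=q/p$ is bounded and known, then
$\frac1n\sum_i r(x_i)h(x_i)$ estimates $\E_qh$ to accuracy $\eps$ with
$n=O(\eps^{-2})$, for each bounded $h$ and in any dimension. Often, however, $p$ is
unknown. The points may come from a survey with selection bias, or from a Markov chain
that was stopped early. The weights must then be computed from data.

Que and Belkin \cite{QB} observed that the correct weights solve a Fredholm equation of
the first kind,
\begin{equation}\label{eq:fredholm}
\int K(x,y)\,r(y)\,p(y)\,dy=\int K(x,y)\,q(y)\,dy .
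\end{equation}
They considered two sources of information about the right-hand side. In their Type I
setting it is estimated from a second sample, drawn from $q$. In their Type II setting,
motivated by Markov chain Monte Carlo, one has the numbers $q(x_i)$, possibly
unnormalized. For both they proved rates of the form $n^{-c/d}$. The intended
applications have large $d$, and such rates do not tell us whether the dimension-free
character of importance sampling survives when $p$ is unknown. This paper answers that
question for well-conditioned log-concave targets. The answer is different in the two
settings.

Here is the main idea. With $n=d^{O(k)}$ points, the empirical form of
\eqref{eq:fredholm} can force the weighted sample to integrate polynomials of degree $k$
correctly. This is useful exactly when polynomials of bounded degree approximate the
integrand, uniformly in $d$. For Gaussian $q$ they do, by the Hermite expansion. A
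general $q$ has no such expansion. We prove that the Gaussian is nevertheless the worst
case: if $q=e^{-V}$ and $\nabla^2V\succeq I$, then
\begin{equation}\label{eq:intro}
\min_{\deg P\le k}\ \E_q(f-P)^2\ \le\ \frac{1}{k+1}\,\E_q|\nabla f|^2 .
\end{equation}
For $k=0$ this is the Poincar\'e inequality, which measures the distance from $f$ to the
functions annihilated by $\nabla$. For larger $k$ we add a variable $y$, and note that
the polynomials $P(x+y)$ are annihilated by $\nabla_x-\nabla_y$. We then prove a
Poincar\'e inequality for this operator, with a suitably chosen inner product in $y$.

\smallskip
\noindent{\bf Remark 1: no smoothness of the sampler.} We assume no regularity of $p$
or of $q/p$. The weights integrate correctly even where the ratio itself cannot be
learned.

\noindent{\bf Remark 2: scores.} Many samplers compute $\nabla\log q(x_i)$ as they run.
We treat these data as a third setting. It looks like a small variation of Type II, but
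its complexity is that of Type I.

\smallskip
The contributions are the following.
\begin{enumerate}
\item We prove the inequality \eqref{eq:intro}, with the best constant, and a
second-order version of it.
\item We show that the Type I and score settings have sample complexity
$d^{\Theta(1/\eps^2)}$. For fixed accuracy, an unknown sampler can therefore be corrected
with polynomially many points and in polynomial time.
\item We show that Type II has sample complexity $d^{\Theta(\sqrt d/\eps)}$. The lower
bound holds for all estimators, for one explicit integrand, and for condition numbers
arbitrarily close to one.
\item We give a superpolynomial separation between estimating a density ratio and
estimating a density.
\end{enumerate}

\section{Related work}

Kernel mean matching (KMM) was introduced by Huang et al.\ \cite{Huang}. Yu and
Szepesv\'ari \cite{YS} bounded its error in terms of how well the kernel's function space
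approximates the integrand, and our Type I proof uses their decomposition. Later work on
balancing weights \cite{HMZ,HuMak}, positive kernel quadrature \cite{Hayakawa}, estimated
inverse density weights \cite{DP,HM1} and ratio estimation \cite{HM2,LFSG} has sharpened
the rates considerably. These results either fix the dimension, or assume a kernel norm
or source condition whose size in high dimension is left open. When the ratio is known,
sample sizes are governed by divergences and not by $d$ \cite{CD,BS}.

Weights computed from scores were proposed by Liu and Lee \cite{LL}; see also \cite{HSR}.
They are dual to Stein control variates \cite{AC,OGC}. Our Type I and score algorithms
are KMM and a box-constrained form of the Liu--Lee method. What is new is their analysis
and optimality. Low-degree approximation has been used for distribution shift in learning
theory, for example in \cite{KTZ,KSV}.

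On the line, weighted Jackson inequalities go back to Freud; see \cite{Lub}. The closest
work in high dimension is that of Bizeul and Klartag. They treat products of two-sided
exponential measures \cite{BK1}, and they show that a Gaussian rate of polynomial
approximation, where it holds, yields learning guarantees for Lipschitz functions
\cite{BK2}. E.~Milman \cite{Mil} compared the eigenvalues of the Langevin generator with
the Gaussian ones. This gives approximation by eigenfunctions, but those depend on the
unknown $q$. The case $k=1$ of \eqref{eq:intro} is close to an inequality of
Cordero-Erausquin, Fradelizi and Maurey \cite{CFM}. We know of no earlier proof for
general $k$ and $d$. Our argument is H\"ormander's $L_2$ method in the vector-valued form
used for matrix Pr\'ekopa and Brascamp--Lieb inequalities \cite{Raufi,CE}. The operator
$\nabla_x-\nabla_y$ is a form of Spencer's operator on jets.

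For Type II we borrow the Girsanov argument from the theory of diffusion samplers
\cite{Chen}, the score matching identity \cite{Hyv}, and a heat flow identity from the
study of higher derivatives of entropy \cite{Tos}. The lower bound is in the spirit of
Eldan's theorem that polynomially many random points do not determine the volume of a
convex body \cite{Eldan}.

\section{Settings and Algorithms}

\subsection{Some preliminaries}

We write $\|\cdot\|_\mu$ for the $L_2(\mu)$ norm. Vectors and tensors are measured by the
Euclidean norm of their entries, unless the norm is marked ``op''. The weighted Sobolev
spaces $H^1(\mu)$ and $H^2(\mu)$ are the completions of $C_c^\infty(\R^d)$. The
polynomials of degree at most $k$ form the space $\Pi_k$, and $\gamma$ is the standard
Gaussian density on $\R^d$.

We use the kernel
\[
K(x,y)=e^{\langle x,y\rangle/d},\qquad K_x=K(x,\cdot).
\]
Up to factors depending on $x$ or $y$ alone, this is the Gaussian kernel of variance $d$.
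Its reproducing kernel Hilbert space $\HH$ contains the polynomials as a dense subspace,
with $\|\sum_\nu c_\nu x^\nu\|_\HH^2=\sum_\nu \nu!\,d^{|\nu|}c_\nu^2$.

We observe independent points $x_1,\dots,x_n$ from $p$, and one of the following kinds of
information about $q=e^{-V}$.
\begin{itemize}
\item[] {\bf Type I:} an independent sample $x_1',\dots,x_n'$ from $q$.
\item[] {\bf Type II:} the values $\tilde q_i=Zq(x_i)$, where $Z>0$ is unknown and arbitrary.
\item[] {\bf Score:} the vectors $\nabla V(x_i)$.
\end{itemize}
A \emph{weighting rule} computes $w\in\R^n$ from these data, without seeing the integrand.
It estimates $\E_qh$ by
\[
\hat I(h)=\frac1n\sum_{i=1}^n w_ih(x_i).
\]
Let $\BL$ be the set of $1$-Lipschitz functions $h$ with $|h|\le1$. Below, $B$ is an upper
bound for $r=q/p$.

\subsection{Algorithms for the Type I and score settings}

In Type I we minimize the residual of the empirical form of \eqref{eq:fredholm}:
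\begin{equation}\label{eq:algI}
\text{[Type I]:}\qquad
\min_{w\in[0,B]^n}\ \Big\|\frac1n\sum_i w_iK_{x_i}-\frac1n\sum_jK_{x_j'}\Big\|_\HH^2 .
\end{equation}

For a vector field $g$ put $\St g=\langle\nabla V,g\rangle-\operatorname{div}g$, so that
$\St$ is the adjoint of $\nabla$ in $L_2(q)$. For $g\in\HH^d$ we have
$\St g(x)=\langle g,\Psi(x)\rangle_{\HH^d}$, where $\Psi(x)=\nabla V(x)K_x-\nabla_xK_x$.
The ratio solves the homogeneous Fredholm equation $\int\Psi\,r\,p=0$, with $\int rp=1$.
This leads to
\begin{equation}\label{eq:algS}
\text{[Score]:}\qquad
\min_{w\in[0,B]^n}\ \Big(\frac1n\sum_iw_i-1\Big)^2+\Big\|\frac1n\sum_iw_i\Psi(x_i)\Big\|_{\HH^d}^2 .
\end{equation}
Both are convex quadratic programs in $n$ variables. The matrix of the second is given by
$\langle\Psi(x),\Psi(y)\rangle=K(x,y)\,[1+\langle\nabla V(x)-y/d,\nabla V(y)-x/d\rangle]$.

To estimate the ratio as a function we use FIRE with the $\HH$-norm loss \cite{QB}:
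\begin{equation}\label{eq:fire}
\hat r=\arg\min_{f\in\HH}\ \Big\|\frac1n\sum_if(x_i)K_{x_i}-\frac1n\sum_jK_{x_j'}\Big\|_\HH^2
+\lambda\|f\|_\HH^2,\qquad \lambda=n^{-1/4}.
\end{equation}

\subsection{An algorithm for the Type II setting}\label{sec:algII}

This rule serves to determine the sample complexity and is not computationally efficient.
It uses a finite set $\Net$ of positive densities, a finite set $\F\subset\BL$ and a
threshold $\tau$, all specified in Appendix~\ref{app:II}.
\begin{enumerate}
\item For $q'\in\Net$ and $z\ge0$ let
$\Lambda(q',z)=\frac1n\sum_i\big(1-zq'(x_i)/\tilde q_i\big)_+$. Among the pairs with
$\Lambda(q',z)\le\tau$, choose one, $(\hat q,\hat z)$, with the least $z$.
\item Choose $w\in[0,B]^n$ to minimize $\max_{f\in\F}|\hat I(f)-\E_{\hat q}f|$.
\end{enumerate}

\section{Theoretical analysis: sample complexity in high dimension}

\subsection{Assumptions}\label{sec:assume}

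Fix $0<\alpha<1<\beta$, $B>1$ and $0<\eta<1/2$.
\begin{enumerate}
\item The target belongs to the class $\Q$ of densities $q=e^{-V}$ on $\R^d$ such that
$\nabla V$ is Lipschitz, $\alpha I\preceq\nabla^2V\preceq\beta I$ almost everywhere, and
$|\nabla V(0)|\le\sqrt d$. The last condition only locates the origin.
\item The sampler is any density $p$ with $q\le Bp$ and $\int p^2/q\le B$.
\end{enumerate}
Positive constants $c,C,\eps_0$ depend only on $\alpha,\beta,B,\eta$, and $c,C$ may change
from line to line. We always take $d$ larger than such a constant. For small $\eps_0$
this follows from the condition $d^{-\eta}\le\eps\le\eps_0$ used below.

The \emph{risk} of a rule is the supremum of $\E|\hat I(h)-\E_qh|$ over all such pairs
$(p,q)$ and all $h\in\BL$. As for ordinary Monte Carlo, the supremum over $h$ is outside
the expectation. Let $N_{\rm I}(\eps)$, $N_{\rm II}(\eps)$ and $N_{\rm S}(\eps)$ be the
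least $n$ for which some rule has risk at most $\eps$ in the three settings.

\subsection{Main Theorems}

\begin{theorem}\label{thm:main}
For $d^{-\eta}\le\eps\le\eps_0$,
\[
d^{\,c/\eps^2}\le N_{\rm I}(\eps),\,N_{\rm S}(\eps)\le d^{\,C/\eps^2},
\qquad\qquad
d^{\,c\sqrt d/\eps}\le N_{\rm II}(\eps)\le d^{\,C\sqrt d/\eps}.
\]
\end{theorem}
\begin{proof}
Combine Theorem~\ref{thm:upper} with $k=\lceil C/\eps^2\rceil$, Theorem~\ref{thm:II} with
$\eps/C$ in place of $\eps$, and Theorem~\ref{thm:lower}.
\end{proof}

All the upper bounds use the next inequality, which needs no upper bound on the Hessian.

\begin{theorem}\label{thm:jackson}
Let $d\ge1$ and $\alpha>0$ be arbitrary. Let $\mu=e^{-V}$ be a probability density on
$\R^d$, where $V:\R^d\to(-\infty,\infty]$ and $V-\alpha|x|^2/2$ is convex.

(1) For $f\in H^1(\mu)$ and $k\ge0$,
\[
\min_{P\in\Pi_k}\|f-P\|_\mu^2\le\frac{\|\nabla f\|_\mu^2}{\alpha(k+1)} .
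\]

(2) For $f\in H^2(\mu)$ and $k\ge1$,
\[
\min_{P\in\Pi_k}\Big\{\|f-P\|_\mu^2+\frac{2}{\alpha k}\|\nabla f-\nabla P\|_\mu^2\Big\}
\le\frac{4\,\|\nabla^2f\|_\mu^2}{\alpha^2k^2}.
\]
\end{theorem}
\noindent Equality holds in (1) when $\mu=N(0,\alpha^{-1}I)$ and $f$ is a Hermite
polynomial of degree $k+1$ for this measure.

\subsubsection{Type I and score settings}

\begin{theorem}\label{thm:upper}
Under the assumptions of Section~\ref{sec:assume}, let $w$ solve \eqref{eq:algI} or
\eqref{eq:algS}. For every $h\in H^1(q)$ and every $1\le k\le d$,
\[
\E|\hat I(h)-\E_qh|\ \le\
\underbrace{\frac{C}{\sqrt k}\,\|\nabla h\|_q}_{\text{approximation error}}
+\ \underbrace{\frac{d^{Ck}}{\sqrt n}\,\big(\|h\|_q+\|\nabla h\|_q\big)}_{\text{sampling error}} .
\]
\end{theorem}
\noindent The algorithms do not depend on $k$. Their risk is therefore at most
$C\sqrt{\log d/\log n}$ for all $d^C\le n\le e^d$.

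\subsubsection{Type II setting}

\begin{theorem}\label{thm:II}
Let $d^{-1/2}\le\eps\le1$. For suitable $\Net,\F,\tau$, the rule of
Section~\ref{sec:algII} has risk at most $C\eps$ whenever $n\ge d^{C\sqrt d/\eps}$.
\end{theorem}

\subsubsection{Lower bounds}

\begin{theorem}\label{thm:lower}
Let $d^{-\eta}\le\eps\le\eps_0$. In each of the following cases every estimator of
$\E_qh$, whether or not it is a weighted average, has worst-case mean absolute error
greater than $\eps$ under the assumptions of Section~\ref{sec:assume}.

(1) It is known that $q=\gamma$. The estimator sees $(x_i,h(x_i))_{i\le n}$ for an unknown
$h\in\BL$, and $n\le d^{c/\eps^2}$.

(2) It is known that $h(x)=\sin\langle e_1,x\rangle$. The estimator sees Type II data, and
$n\le d^{c\sqrt d/\eps}$.
\end{theorem}

\noindent{\bf Remark 1: both overlap conditions matter.} The bound $q\le2p$ alone is not
enough, even if $q=\gamma$ is known. Let $p$ be an equal mixture of $\gamma$ and the
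uniform law on tiny balls around $n^3$ independent Gaussian points. Let $\phi\in\BL$ equal
$1$ within distance $1$ of these points and $0$ beyond distance $2$. For large
$n\le e^{cd}$, the data are close in law to Gaussian points labelled by fair coins, both
for $h=\phi$ and for $h=1-\phi$. The two integrals are close to $0$ and to $1$.

\noindent{\bf Remark 2: new evaluations.} Part (2) concerns values of $q$ at the given
points, as in \cite{QB}. It does not restrict algorithms that evaluate $q$ at points of
their own choice.

\smallskip
A usual argument for estimating a ratio directly is that densities are harder to
estimate. In high dimension the difference is superpolynomial.

\begin{corollary}\label{cor:ratio}
Let $d^{-\eta}\le\eps\le\eps_0$, and let $p\in\Q$ be unknown.

(1) Let $q$ be any density such that $r=q/p$ lies in $H^1(p)$ and
$\|r\|_p+\|\nabla r\|_p\le B$. Then the estimator \eqref{eq:fire} satisfies
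$\E\|\hat r-r\|_p\le\eps$ for $n\ge d^{C/\eps^2}$.

(2) The number of points needed to estimate $p$ with worst-case expected $L_1$ error
$\eps$ lies between $d^{c\sqrt d/\eps}$ and $d^{C\sqrt d/\eps}$.
\end{corollary}

\section{Proofs of Theorems}

This section proves Theorems~\ref{thm:jackson} and~\ref{thm:upper} and
Corollary~\ref{cor:ratio}(1). Theorem~\ref{thm:II} is proved in Appendix~\ref{app:II}.
Theorem~\ref{thm:lower} and Corollary~\ref{cor:ratio}(2) are proved in
Appendix~\ref{app:lower}.

\subsection{Basics about the class $\Q$}

Let $q\in\Q$. Its mode has norm at most $\sqrt d/\alpha$. By concentration for strongly
log-concave measures, $q(|x|>C\sqrt d+u)\le e^{-\alpha u^2/2}$. Hence
\begin{equation}\label{eq:moments}
\E_qK(x,x)^2\le C,\qquad \E_q|\nabla V|^4\le Cd^2,\qquad
\E_q|x|^j\le d^{Cj}\quad(1\le j\le2d).
\end{equation}
Two integrations by parts give, for vector fields $v$ with entries in $H^1(q)$,
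\begin{equation}\label{eq:bochner}
\|\St v\|_q^2=\E_q\sum_{i,j}\partial_iv_j\,\partial_jv_i+\E_q\langle\nabla^2V\,v,v\rangle
\le\|\nabla v\|_q^2+\beta\|v\|_q^2 .
\end{equation}
Let $L=\St\nabla$ be the self-adjoint operator of the form $\|\nabla f\|_q^2$ on $H^1(q)$.
It has spectral gap at least $\alpha$. Every $f$ in its domain lies in $H^2(q)$ and
satisfies $\|\nabla^2f\|_q\le\|Lf\|_q$; see \cite{BGL,DL}.

Write $q_s=e^{-V_s}$ for the convolution of $q$ with $N(0,sI)$. For $s>0$ we have
$\nabla^2V_s(y)=s^{-1}I-s^{-2}\Sigma$, where $\Sigma$ is the covariance of the density
proportional to $q(x)e^{-|x-y|^2/2s}$. The Brascamp--Lieb and Cram\'er--Rao inequalities
therefore give
\begin{equation}\label{eq:heat}
\alpha_sI\preceq\nabla^2V_s\preceq\beta I,\qquad \alpha_s=(\alpha^{-1}+s)^{-1}.
\end{equation}

\begin{lemma}\label{lem:coef}
Let $q\in\Q$, $0\le s\le d^2$, $1\le k\le d$ and $P\in\Pi_k$. The sum of the absolute
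values of the coefficients of $P$ is at most $d^{Ck}\|P\|_{q_s}$. In particular
$\|P\|_\HH\le d^{Ck}\|P\|_q$.
\end{lemma}
\begin{proof}
All norms and operators refer to $q_s$, for which \eqref{eq:bochner} holds by
\eqref{eq:heat}. We claim that $\|\nabla P\|^2\le\beta k\|P\|^2$ on $\Pi_k$. This is
trivial for $k=0$. If it holds for $k-1$, then
$\|LP\|^2\le\|\nabla^2P\|^2+\beta\|\nabla P\|^2\le\beta k\|\nabla P\|^2$, and the claim
follows from $\|\nabla P\|^2\le\|P\|\,\|LP\|$.

Iterating gives $\sum_{j\le k}\|\nabla^jP\|^2\le d^{Ck}\|P\|^2$. The ball $|x|\le d^2$ has
mass at least $1/2$, so it contains a point $x_0$ with
$\sum_{j\le k}|\nabla^jP(x_0)|^2\le2d^{Ck}\|P\|^2$. Now expand the Taylor formula at $x_0$
into monomials.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:jackson}}

By density we may take $f\in C_c^\infty$. We may also take $V$ smooth. To see this,
replace the convex function $V-\alpha|x|^2/2$ by mollified Moreau envelopes. The resulting
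densities converge almost everywhere under a common Gaussian bound. Both sides of (1) and
(2) then converge, since each left side is the minimum of a positive definite quadratic
function of the coefficients of $P$.

\medskip\noindent{\bf Step 1: an auxiliary space.}
Let $E$ be the space of polynomials of degree at most $k$ in a new variable $y\in\R^d$.
Write $u^{(l)}$ for the homogeneous part of $u$ of degree $l$. Let $[\cdot,\cdot]$ be the
Fock inner product, in which monomials are orthogonal and $[y^\nu,y^\nu]=\nu!$. For this
product, the adjoint of $A_i=\partial/\partial y_i$ is multiplication by $y_i$.

Take positive numbers $t_1,\dots,t_k$, to be chosen in Step 4, and put $t_{k+1}=0$. Define
$m_0=1$ and $m_l=l\,m_{l-1}/t_l$, and give $E$ the inner product
\[
\langle u,v\rangle_E=\sum_{l=0}^km_l\,[u^{(l)},v^{(l)}].
\]
The adjoint of $A_i$ in $E$ acts on a homogeneous $u$ of degree $l$ by
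$A_i^*u=\frac{t_{l+1}}{l+1}\,y_iu$.

We work in $L_2(\mu;E)$, with norm $\|\cdot\|$. Define
\[
D_i=\partial_{x_i}-A_i,\qquad D_i^*=-\partial_{x_i}+\partial_iV-A_i^*,\qquad
\Box=\sum_iD_i^*D_i .
\]
The $D_i$ commute with each other, and
$D_iD_j^*-D_j^*D_i=\partial_{ij}V+A_iA_j^*-A_j^*A_i$.

\medskip\noindent{\bf Step 2: a curvature bound.}
Let $\phi\in C_c^\infty(\R^d;E)$ and $\omega_i=D_i\phi$. Since
$\|\Box\phi\|^2=\sum_{i,j}\langle D_iD_j^*\omega_j,\omega_i\rangle$ and
$D_i\omega_j=D_j\omega_i$, the commutation relation gives
\begin{equation}\label{eq:weitz}
\|\Box\phi\|^2=\sum_{i,j}\|D_iD_j\phi\|^2
+\int\Big(\sum_{i,j}\partial_{ij}V\,\langle\omega_i,\omega_j\rangle_E+R(\omega)\Big)d\mu,
\end{equation}
where
\[
R(\omega)=\Big|\sum_jA_j^*\omega_j\Big|_E^2-\sum_{i,j}\langle A_i\omega_j,A_j\omega_i\rangle_E .
\]
Different degrees are orthogonal, so $R(\omega)=\sum_lR(\omega^{(l)})$. Suppose then that
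all $\omega_i$ are homogeneous of degree $l$, and put
\[
X=\sum_i[\omega_i,\omega_i],\qquad S=\sum_{i,j}[A_i\omega_j,A_j\omega_i].
\]
The identity $A_i(y_ju)=\delta_{ij}u+y_jA_iu$ shows that $\sum_jy_j\omega_j$ has squared
Fock norm $X+S$. Thus $S\ge-X$. By the Cauchy--Schwarz inequality and Euler's identity,
$S\le\sum_{i,j}[A_i\omega_j,A_i\omega_j]=lX$. Neither bound involves $d$.

For $l=0$ we have $R(\omega)=t_1X$. For $l\ge1$,
\[
R(\omega)=m_l\Big(\frac{t_{l+1}}{l+1}(X+S)-\frac{t_l}{l}\,S\Big).
\]
This is affine in $S$. It equals $m_lX\,t_l/l$ at $S=-X$, and $m_lX(t_{l+1}-t_l)$ at
$S=lX$. Using $\nabla^2V\succeq\alpha I$ in \eqref{eq:weitz}, we obtain
\begin{equation}\label{eq:curv}
\|\Box\phi\|^2\ge\sum_{l=0}^k\rho_l\,\|(D\phi)^{(l)}\|^2,\qquad
\rho_0=\alpha+t_1,\qquad
\rho_l=\alpha+\min\Big\{\frac{t_l}l,\ t_{l+1}-t_l\Big\}\quad(l\ge1).
\end{equation}

\medskip\noindent{\bf Step 3: duality.}
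Let $\mathcal R$ be the closure of $\Box\,C_c^\infty(\R^d;E)$, and let $G\perp\mathcal R$.
Then $\Box G=0$ weakly. The operator $\Box$ is $-\Delta$ plus lower-order terms with smooth
coefficients, so $G$ is smooth. For a scalar cutoff $\chi\in C_c^\infty$,
\[
0=\langle DG,D(\chi^2G)\rangle=\|\chi DG\|^2+2\langle\chi DG,G\nabla\chi\rangle .
\]
Hence $\|\chi DG\|\le2\sup|\nabla\chi|\,\|G\|$. Letting $\chi\uparrow1$ with
$\sup|\nabla\chi|\to0$ gives $DG=0$. So $G(x,y-x)$ does not depend on $x$, and
$G(x,y)=P(x+y)$ with $P=G(0,\cdot)\in\Pi_k$.

Now suppose that all $\rho_l\ge0$. Let $F\in C_c^\infty(\R^d;E)$ be such that $DF$ is
homogeneous in $y$ of a single degree $l$, with $\rho_l>0$. Decompose $F=G+F'$, where
$G\perp\mathcal R$ and $F'=\lim_j\Box\phi_j$. By \eqref{eq:curv},
\[
\|F'\|^2=\lim_j\langle F,\Box\phi_j\rangle=\lim_j\langle DF,(D\phi_j)^{(l)}\rangle
\le\rho_l^{-1/2}\,\|DF\|\,\|F'\| .
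\]
Thus some $P\in\Pi_k$ satisfies
\begin{equation}\label{eq:dual}
\|F-P(x+y)\|^2\le\|DF\|^2/\rho_l .
\end{equation}

\medskip\noindent{\bf Step 4: choice of the weights.}
For (1), take $t_l=\alpha(k+1-l)$. Then $\rho_0=\alpha(k+1)$, and $\rho_l=0$ for $l\ge1$.
Let $F(x,y)=f(x)$, so that $DF=\nabla f$ has degree $0$. The part of degree $0$ on the
left of \eqref{eq:dual} is $\|f-P\|_\mu^2$. This proves (1).

For (2), change $t_1$ to $\alpha k/2$. Then $\rho_0>0$, $\rho_1=\alpha k/2$ and
$m_1=2/(\alpha k)$, while $\rho_l=0$ for $l\ge2$. Let
$F(x,y)=f(x)+\langle\nabla f(x),y\rangle$. Then $D_iF=\langle\nabla\partial_if,y\rangle$
has degree $1$, and $\|DF\|^2=m_1\|\nabla^2f\|_\mu^2$. The parts of degree $0$ and $1$ on
the left of \eqref{eq:dual} sum to $\|f-P\|_\mu^2+m_1\|\nabla f-\nabla P\|_\mu^2$. This
proves (2). \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $f$ be any function with $\E_qf=\E_qh$. Since $0\le w_i\le B$, and since
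$\E_p|h-f|\le\sqrt B\,\|h-f\|_q$ by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:split}
\E|\hat I(h)-\E_qh|\le B^{3/2}\|h-f\|_q+\E|\hat I(f)-\E_qf| .
\end{equation}
We choose $f$ and bound the two terms in turn.

\subsubsection{Bound for Approximation Error}

In Type I, let $f$ be the orthogonal projection of $h$ onto $\Pi_k$ in $L_2(q)$.
Theorem~\ref{thm:jackson}(1) gives $\|h-f\|_q\le C\|\nabla h\|_q/\sqrt k$. In the score
setting, let $f=\E_qh+\St g$, with $g$ from the next lemma.

\begin{lemma}\label{lem:stein}
For $q\in\Q$, $h\in H^1(q)$ and $k\ge1$, there is a vector field $g$ with entries in
$\Pi_k$ such that
\[
\|h-\E_qh-\St g\|_q\le C\|\nabla h\|_q/\sqrt k,\qquad \|g\|_q\le C\|\nabla h\|_q .
\]
\end{lemma}
\begin{proof}
Solve $L\phi=h-\E_qh$ and put $v=\nabla\phi$. Then $\St v=h-\E_qh$, the entries of $v$ lie
in $H^1(q)$, and the spectral gap gives $\|v\|_q\le\|\nabla h\|_q/\alpha$. Since
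$\nabla V$ is Lipschitz, we may differentiate the equation in the weak sense:
\[
Lv_i=\partial_ih-(\nabla^2V\,v)_i .
\]
The right side is in $L_2(q)$, so $v_i$ lies in the domain of $L$. Therefore
$\|\nabla^2v\|_q\le M:=(1+\beta/\alpha)\|\nabla h\|_q$. Applying
Theorem~\ref{thm:jackson}(2) to each $v_i$ and summing, we obtain $g$ with
\[
\|v-g\|_q^2\le\frac{4M^2}{\alpha^2k^2},\qquad \|\nabla(v-g)\|_q^2\le\frac{2M^2}{\alpha k}.
\]
The first bound controls $\|g\|_q$, and \eqref{eq:bochner} applied to $v-g$ finishes the
proof.
\end{proof}

\subsubsection{Bound for Sampling Error}

The true weights $w_i=r(x_i)$ are feasible in both programs.

In Type I, with these weights, both averages in \eqref{eq:algI} have mean $\E_qK_x$. Each
has variance at most $B\,\E_qK(x,x)/n\le C/n$. The minimizer has a residual no larger than
theirs, so by the triangle inequality
$\E\|\frac1n\sum_iw_iK_{x_i}-\E_qK_x\|_\HH\le C/\sqrt n$. By Lemma~\ref{lem:coef},
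\[
\E|\hat I(f)-\E_qf|\le C\|f\|_\HH/\sqrt n\le d^{Ck}\|h\|_q/\sqrt n .
\]

In the score setting, \eqref{eq:moments} gives $\E_q\|\Psi\|_{\HH^d}^2\le Cd$. Also
$\E_q\Psi=0$, because $\E_q\St g=0$ for all polynomial fields and these are dense in
$\HH^d$. So the objective in \eqref{eq:algS} has expectation at most $Cd/n$ at the true
weights, and hence at the minimizer. Finally,
\[
\hat I(f)-\E_qf=\Big(\frac1n\sum_iw_i-1\Big)\E_qh
+\Big\langle g,\ \frac1n\sum_i w_i\Psi(x_i)\Big\rangle_{\HH^d},
\]
and $\|g\|_{\HH^d}\le d^{Ck}\|\nabla h\|_q$ by Lemmas~\ref{lem:coef} and~\ref{lem:stein}.
Substituting these bounds in \eqref{eq:split} proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:ratio}(1)}

Let $\iota:\HH\to L_2(p)$ be the inclusion, which has norm at most $C$. Put
$T=\iota^*\iota=\E_p(K_x\otimes K_x)$ and $m=\iota^*r=\E_qK_x$, and let $T_n,m_n$ be their
empirical versions. By \eqref{eq:moments} for $p$, and since $\|r\|_p\le B$, we have
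$\|m\|\le C$ and $\E\|T_n-T\|+\E\|m_n-m\|\le C/\sqrt n$. The solution of \eqref{eq:fire} is
\[
\hat r=(T_n^2+\lambda)^{-1}T_nm_n=\operatorname{Re}\,(T_n+i\sqrt\lambda)^{-1}m_n .
\]
Define $r_\lambda$ in the same way from $T$ and $m$. The resolvent identity gives
$\E\|\hat r-r_\lambda\|_\HH\le C/(\lambda\sqrt n)$.

In $L_2(p)$ we have $r-r_\lambda=\lambda((\iota\iota^*)^2+\lambda)^{-1}r$. Since
$\lambda\sqrt u/(u^2+\lambda)\le\lambda^{1/4}$ for $u\ge0$, it follows that
$\|r-r_\lambda\|_p\le\|r-P\|_p+\lambda^{1/4}\|P\|_\HH$ for every polynomial $P$. Take $P$
to be the projection of $r$ onto $\Pi_k$. Theorem~\ref{thm:jackson}(1) and
Lemma~\ref{lem:coef} give $\E\|\hat r-r\|_p\le Ck^{-1/2}+d^{Ck}n^{-1/16}$. Now set
$k=\lceil C/\eps^2\rceil$. \qed

\appendix

\section{Proof for the Type II setting}\label{app:II}

Let $\Hel(q,q')=\|\sqrt q-\sqrt{q'}\|_{L_2(dx)}$ be the Hellinger distance. We first show
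that the moments up to degree $2k$ determine a member of $\Q$ to within $C\sqrt d/k$. An
approximation of $V$ in $L_2(q)$ would not suffice, because the exponential of the
approximant may put its mass elsewhere. We approximate the drift of a diffusion that
generates $q$.

\begin{lemma}\label{lem:drift}
Let $q\in\Q$ and $k\ge1$. Let $u_s$ be the entrywise projection of $\nabla V_s$ onto
$\Pi_k$ in $L_2(q_s)$. Then
\[
\int_0^\infty\|\nabla V_s-u_s\|_{q_s}^2\,ds\le\frac{4\beta^2d}{\alpha^2k^2}.
\]
\end{lemma}
\begin{proof}
We have $\partial_sV_s=\frac12\Delta V_s-\frac12|\nabla V_s|^2$. So $W=\nabla^2V_s$
satisfies $\partial_sW=\frac12\Delta W-\nabla V_s\cdot\nabla W-W^2$, and
\[
\partial_s|W|^2=\tfrac12\Delta|W|^2-\nabla V_s\cdot\nabla|W|^2-|\nabla W|^2-2\tr W^3 .
\]
Let $J(s)=\|W\|_{q_s}^2$, which is at most $\beta^2d$. Integrating against $q_s$ and using
\eqref{eq:heat}, we find for $s>0$ that
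\[
J'(s)=-\|\nabla^3V_s\|_{q_s}^2-2\,\E_{q_s}\tr W^3\le-\|\nabla^3V_s\|_{q_s}^2-2\alpha_sJ(s).
\]
The integrations by parts are justified because the derivatives of $V_s$ of order at
least two are bounded in $x$, locally uniformly in $s>0$. Indeed, they are expressed by
cumulants of strongly log-concave measures.

Since $(\alpha_s^{-2})'=2\alpha_s^{-1}$, we get
$(\alpha_s^{-2}J)'\le-\alpha_s^{-2}\|\nabla^3V_s\|_{q_s}^2$. Hence
$\int_0^\infty\alpha_s^{-2}\|\nabla^3V_s\|_{q_s}^2\,ds\le\beta^2d/\alpha^2$. Now apply
Theorem~\ref{thm:jackson}(2), with $\mu=q_s$, to each $\partial_iV_s$.
\end{proof}

\begin{lemma}\label{lem:net}
For $1\le k\le d$ there is a finite set $\Net\subset\Q$ with $\log|\Net|\le d^{Ck}$ such
that every $q\in\Q$ is within Hellinger distance $C\sqrt d/k$ of $\Net$.
\end{lemma}
\begin{proof}
Suppose that the moments of $q,q'\in\Q$ of degree at most $2k$ differ by at most $\delta$.
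Put $S=d^2$. For $s\le S$, the corresponding moments of $q_s$ and $q_s'$ differ by at most
$d^{Ck}\delta$. Let $u_s,u_s'$ be the projections from Lemma~\ref{lem:drift}. Integration
by parts gives $\E_{q_s}[u_{s,i}P]=\E_{q_s}[\partial_iP]$ for $P\in\Pi_k$, and likewise
for $q'$. Consequently
\[
\E_{q_s}[(u_{s,i}-u'_{s,i})P]=(\E_{q_s}-\E_{q_s'})[\partial_iP-u'_{s,i}P].
\]
We have $\|u'_{s,i}\|_{q_s'}^2\le\E_{q_s'}\partial_{ii}V_s'\le\beta$. By
Lemma~\ref{lem:coef}, the right side is therefore at most $d^{Ck}\delta\|P\|_{q_s}$.
Thus $\|u_s-u_s'\|_{q_s}\le d^{Ck}\delta$. Choose $\delta=d^{-C'k}$, with $C'$ so large
that $\int_0^S\|u_s-u_s'\|_{q_s}^2\,ds\le1/d$.

By time reversal \cite{HP}, the diffusion
\[
dX_t=-\nabla V_{S-t}(X_t)\,dt+d\mathsf B_t,\qquad X_0\sim q_S,
\]
where $\mathsf B$ is a Brownian motion, has $X_S\sim q$. Let $X'$ be the same process for
$q'$. Let $X''$ have the polynomial drift $-u'_{S-t}$ and initial law $N(0,SI)$. Stop all
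three processes as soon as they are outside the open ball of radius $R$, so that their
drifts are bounded. By Girsanov's theorem, the stopped laws satisfy
\[
\mathrm{KL}(X\,\|\,X'')\le\mathrm{KL}\big(q_S\,\|\,N(0,SI)\big)
+\frac12\int_0^S\|\nabla V_s-u_s'\|_{q_s}^2\,ds
\le\frac{\E_q|x|^2}{2S}+\frac{4\beta^2d}{\alpha^2k^2}+\frac1d\le\frac{Cd}{k^2}.
\]
Here we used convexity of relative entropy, Lemma~\ref{lem:drift} and $k\le d$. The same
bound holds for $X'$. Since $\Hel^2\le\mathrm{KL}$, the stopped laws of $X$ and $X'$ are
within Hellinger distance $C\sqrt d/k$. These two processes have Lipschitz drifts and do
not explode. Taking their values at time $S$ and letting $R\to\infty$ gives
$\Hel(q,q')\le C\sqrt d/k$.

There are at most $(d+1)^{2k}$ moments of degree at most $2k$, each of size at most
$d^{Ck}$. Divide their range into cubes of side $\delta$, and take one member of $\Q$ from
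each cube that is occupied.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:II}]
Let $k=\lceil\sqrt d/\eps\rceil$, so that $\eps^{-2}\le k\le d$, and take $\Net$ from
Lemma~\ref{lem:net}. For each $q'\in\Net$, Theorem~\ref{thm:jackson}(1) places $\BL$
within $L_2(q')$ distance $C\eps$ of the unit ball of $\Pi_k$. So $\BL$ contains a
$C\eps$-net for this norm with at most $(3/\eps)^{\dim\Pi_k}$ elements. Let $\F$ be the
union of these nets over $q'\in\Net$. Then $\log|\F|\le d^{Ck}$.

Fix $(p,q)$, and let $q^*\in\Net$ satisfy $\Hel(q,q^*)\le C\eps$. Since
$(1-u)_+\le2|1-\sqrt u|$ for $u\ge0$,
\[
\E_p(1-q^*/q)_+\le2\sqrt B\,\Hel(q,q^*)\le C_1\eps .
\]
Set $\tau=(C_1+1)\eps$. For $n\ge d^{Ck}$, Hoeffding's inequality and a union bound show
that, with probability at least $1-\eps$,
\[
|\Lambda(q',Z)-\E_p(1-q'/q)_+|\le\eps\quad\text{for all }q'\in\Net,\qquad
\Big|\frac1n\sum_ir(x_i)f(x_i)-\E_qf\Big|\le\eps\quad\text{for all }f\in\F .
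\]
On this event $\Lambda(q^*,Z)\le\tau$, and so $\hat z\le Z$. As $\Lambda$ is nonincreasing
in $z$, we get $\Lambda(\hat q,Z)\le\tau$. Therefore
\[
\tfrac12\|q-\hat q\|_{L_1}=\E_q(1-\hat q/q)_+\le B(\tau+\eps).
\]
The true weights then achieve a value at most $C\eps$ in the second step of the rule.
Hence the chosen weights satisfy $|\hat I(f)-\E_qf|\le C\eps$ for all $f\in\F$. Off the
event, this error is at most $B+1$.

Given $h\in\BL$, choose a nonrandom $f\in\F$ with $\|h-f\|_{q^*}\le C\eps$. Then
$\|h-f\|_q\le\|h-f\|_{q^*}+2\Hel(q,q^*)\le C\eps$, and
\[
\E|\hat I(h)-\E_qh|\le(B^{3/2}+1)\|h-f\|_q+\E|\hat I(f)-\E_qf|\le C\eps.\qedhere
\]
\end{proof}

\section{Proofs for the lower bounds}\label{app:lower}

We construct a regular random function whose values at the sample look like independent
noise. A sampler that is correlated with this function can shift the mean of the apparent
noise. In this way it conceals a real shift of $h$ or of $\log q$.

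Throughout, $1\le k\le d^{\eta+1/2}$, and asymptotic notation refers to $d\to\infty$,
uniformly in $k$. Put
\[
\theta=(2k/d)^k,\qquad n=\lfloor\theta^{-1/10}\rfloor,\qquad \ell=\tfrac14\sqrt{d/k}.
\]
Then $n\ge d^{ck}$ and $\log n=o(d)$. Lower bounds for this $n$ also hold for smaller
samples.

\subsection{A random field}

Let $\Gamma$ be a tensor of order $k$ on $\R^d$ with independent standard Gaussian
entries. Write $\hat x=x/|x|$ and define
$\xi(x)=\langle\Gamma,\hat x^{\otimes k}\rangle$. This centered Gaussian field has
variance one and covariance $\langle\hat x,\hat x'\rangle^k$. For a large absolute
constant $C_0$, let
\[
\Omega=\Big\{x:\ |x|\ge\tfrac12\sqrt d,\quad
\sup_{|x'-x|\le\ell}\|\nabla^j\xi(x')\|_{\rm op}\le C_0\sqrt d\,\ell^{-j}
\ \text{ for }j=0,1,2\Big\}.
\]

\begin{lemma}\label{lem:field}
We have $\E\,\gamma(\Omega^c)\le e^{-cd}$. With probability $1-o(1)$ there are functions
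$\xi_1,\xi_2$ on $\R^d$, both equal to $\xi$ on $\Omega$, such that
\[
\operatorname{Lip}(\xi_1)\le C\sqrt k,\qquad
\operatorname{Lip}(\nabla\xi_2)\le\frac{Ck}{\sqrt d},\qquad
|\nabla\xi_2(0)|\le Ck,\qquad
|\xi_2(x)|\le\frac{Ck}{\sqrt d}\,(d+|x|^2).
\]
\end{lemma}
\begin{proof}
Let $|x'|\ge\sqrt d/4$. With the complex bilinear dot product, the map
$\hat z=z/\sqrt{z\cdot z}$ is holomorphic on the complex ball $|z-x'|\le\ell/10$, and its
derivative there is at most $C/\sqrt d$. For $z,z'$ in this ball,
\[
|\hat z\cdot\hat z'|=\big|1-\tfrac12(\hat z-\hat z')\cdot(\hat z-\hat z')\big|\le1+C/k .
\]
So the covariance $(\hat z\cdot\hat z')^k$ is bounded there. By Cauchy's estimates, each
derivative of $\xi$ at $x'$ of order $j\le3$, in unit directions, has variance at most
$C\ell^{-2j}$.

Fix $x$ with $|x|\ge\sqrt d/2$, and $j\le2$. Consider the Gaussian process
$\ell^j\partial_{v_1}\cdots\partial_{v_j}\xi(x+\ell v_0)$, indexed by $v_0,\dots,v_j$ in
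the unit ball. It has bounded variance, and its canonical metric is at most $C$ times the
Euclidean one. By the Sudakov--Fernique inequality its expected supremum is at most
$C\sqrt d$. Gaussian concentration gives $\mathbb P(x\notin\Omega)\le e^{-d}$ if $C_0$ is
large. Since also $\gamma(|x|<\sqrt d/2)\le e^{-cd}$, the first claim follows.

For $x,x'\in\Omega$ and $M=3C_0\sqrt d/\ell^2$, we have
\begin{gather*}
|\xi(x')-\xi(x)|\le M\ell\,|x'-x|,\\
|\nabla\xi(x')-\nabla\xi(x)|\le M|x'-x|,\qquad
|\xi(x')-\xi(x)-\langle\nabla\xi(x),x'-x\rangle|\le M|x'-x|^2 .
\end{gather*}
When $|x'-x|\le\ell$ these follow from Taylor's formula. Otherwise they follow from the
bounds on $\xi$ and $\nabla\xi$ at the two points. The first inequality and McShane's
extension give $\xi_1$. The Wells--Le Gruyer extension theorem \cite{Wells,LeG} states
that, under the other two inequalities, the values and gradients on any subset of a
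Hilbert space extend to a function whose gradient is $CM$-Lipschitz, with $C$ absolute.
This gives $\xi_2$. With probability $1-o(1)$, the set $\Omega$ contains a point of norm
at most $2\sqrt d$. Taylor's formula at that point gives the last two bounds.
\end{proof}

Let $\varphi$ be the standard Gaussian density on $\R$.

\begin{lemma}\label{lem:noise}
(1) Let $x_1,\dots,x_N$ be drawn independently from $\gamma$, independently of $\Gamma$.
The law of $(x_i,\xi(x_i))_{i\le N}$ is within total variation $CN\sqrt\theta$ of
$(\gamma\otimes\varphi)^{\otimes N}$.

(2) If $F(x,u)$ is a nonrandom function with $\|F\|_{\gamma\otimes\varphi}\le C$, then
\[
\int F(x,\xi(x))\,d\gamma=\E_{\gamma\otimes\varphi}F+o_P(1),\qquad
\int_{\Omega^c}|F(x,\xi(x))|\,d\gamma=O_P(e^{-cd}).
\]
\end{lemma}
\begin{proof}
For independent $x,x'\sim\gamma$,
\[
\E\langle\hat x,\hat x'\rangle^{2k}=\frac{(2k-1)!!}{d(d+2)\cdots(d+2k-2)}\le\theta .
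\]
So the conditional covariance matrix $\Sigma$ of $(\xi(x_i))_{i\le N}$ satisfies
$\E|\Sigma-I|^2\le N^2\theta$. By Pinsker's inequality, the total variation between
$N(0,\Sigma)$ and $N(0,I)$ is at most $C|\Sigma-I|$. This proves (1).

For (2), the Hermite expansion in $u$ bounds the covariance of $F(x,\xi(x))$ and
$F(x',\xi(x'))$ by
$|\langle\hat x,\hat x'\rangle|^k\,\|F(x,\cdot)\|_\varphi\|F(x',\cdot)\|_\varphi$. By the
Cauchy--Schwarz inequality, the first integral has variance at most $C\sqrt\theta$, and
the second has mean at most $C(\E\gamma(\Omega^c))^{1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\noindent{\bf The two hypotheses.}
Let $c_1,\delta\in(0,1)$ be small constants, and let $b\in\{-1,1\}$. In case (1), put
\[
\sigma=\frac{c_1}{\sqrt k},\quad \zeta=0,\quad \psi\equiv1,\qquad
\tilde q_b=\gamma,\qquad h_b=\sin\big(\sigma(\xi_1+b\delta)\big).
\]
In case (2), assume $k\ge\sqrt d$ and put
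\[
\sigma=\zeta=\frac{c_1\sqrt d}{k},\quad \psi(x)=\sin\langle e_1,x\rangle,\qquad
\tilde q_b=\gamma\,e^{\sigma(\xi_2+b\delta\psi)},\qquad h_b=\psi .
\]
In both cases let $q_b$ be the normalization of $\tilde q_b$. Set $Y_b=\xi+b\delta\psi$,
and define the sampler by
\[
p_b\propto q_b\,a_b,\qquad
a_b=\max\{1,e^{-2b\delta\psi Y_b}\}\ \text{ on }\Omega,\qquad a_b=1\ \text{ on }\Omega^c .
\]
In case (2) the reported values are $\tilde q_b(x_i)$. For $x\in\Omega$, the observation
at $x$ is thus $\sin(\sigma Y_b(x))$ or $\gamma(x)e^{\sigma Y_b(x)}$. In either case it is
a function of $(x,Y_b(x))$, and the same function for both signs $b$.

\medskip\noindent{\bf The assumptions hold.}
The statements in this paragraph and the next hold with probability $1-o(1)$ over
$\Gamma$. For small $c_1$, Lemma~\ref{lem:field} gives $h_b\in\BL$ and $q_b\in\Q$. With
the Cauchy--Schwarz inequality it also gives, again for small $c_1$,
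\begin{equation}\label{eq:bad}
\int_{\Omega^c}\tilde q_b\,dx\le\gamma(\Omega^c)^{1/2}e^{Cc_1d}\le e^{-cd}.
\end{equation}
On $\Omega$ we have $\tilde q_b=\gamma e^{\zeta Y_b}$. Write $y=u+b\delta\psi(x)$. By
\eqref{eq:bad} and Lemma~\ref{lem:noise}(2),
\[
\E_{q_b}a_b^2
=\frac{\E_{\gamma\otimes\varphi}\big[e^{\zeta y}\max\{1,e^{-4b\delta\psi y}\}\big]}
{\E_{\gamma\otimes\varphi}\,e^{\zeta y}}+o_P(1)\le1+C\delta+o_P(1).
\]
This is at most $B$ for small $\delta$. Since $a_b\ge1$, both $\sup(q_b/p_b)$ and
$\int p_b^2/q_b$ are at most $\E_{q_b}a_b^2$. So $(p_b,q_b)$ satisfies the assumptions of
Section~\ref{sec:assume}.

\medskip\noindent{\bf The integrals differ.}
Note that $e^{-cd}=o(\sigma)$. In case (1), Lemma~\ref{lem:noise}(2) applied to
$\sin(\sigma y)/\sigma$ gives
\[
\E_\gamma h_b=e^{-\sigma^2/2}\sin(b\sigma\delta)+o_P(\sigma).
\]
In case (2), apply it to $\psi(x)(e^{\sigma y}-1)/\sigma$. Using \eqref{eq:bad} and the
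symmetry of the law of $\psi$ under $\gamma$, we get
\[
\int\psi\,\tilde q_b\,dx=e^{\sigma^2/2}\,\E_\gamma[\psi\sinh(b\sigma\delta\psi)]+o_P(\sigma),
\]
while $\int\tilde q_b\le C$. In both cases, therefore,
\begin{equation}\label{eq:sep}
b\,\E_{q_b}h_b\ge c\sigma .
\end{equation}

\medskip\noindent{\bf The data cannot be told apart.}
Let $F_b(x,u)=e^{\zeta y}\max\{1,e^{-2b\delta\psi(x)y}\}$, with $y=u+b\delta\psi(x)$ as
before. Under $\gamma\otimes\varphi$ this function has mean at least $1$ and a bounded
second moment. Since
$\varphi(y+b\delta\psi)=\varphi(y-b\delta\psi)\,e^{-2b\delta\psi y}$,
\[
\gamma(x)\varphi(u)F_b(x,u)
=\gamma(x)\,e^{\zeta y}\max\big\{\varphi(y-\delta\psi(x)),\ \varphi(y+\delta\psi(x))\big\}.
\]
The right side does not depend on $b$. Let $\pi$ be its normalization, a law for $(x,y)$.
We claim that, averaged over $\Gamma$, the law of $(x_i,Y_b(x_i))_{i\le n}$ under sampling
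from $p_b$ is within total variation $o(1)$ of $\pi^{\otimes n}$.

Put $\bar F_b=\min\{F_b,n^2\}$, so that
$\E_{\gamma\otimes\varphi}(F_b-\bar F_b)\le Cn^{-2}$. Let
$\bar p_b(x)\propto\gamma(x)\bar F_b(x,\xi(x))$. On $\Omega$ we have
$\tilde q_ba_b=\gamma F_b(\cdot,\xi)$. By \eqref{eq:bad} and Lemma~\ref{lem:noise}(2),
\[
\|p_b-\bar p_b\|_{L_1}=O_P(n^{-2}+e^{-cd})=o_P(1/n).
\]
So we may sample from $\bar p_b$. Do this by rejection: draw $N=n^4$ points from $\gamma$,
accept each with probability $\bar F_b(x,\xi(x))/n^2$, and output the pairs $(x,Y_b(x))$
for the first $n$ accepted points. With probability $1-o(1)$ the acceptance rate is at
least $c/n^2$, and there are enough accepted points.

This procedure uses only the $N$ pairs $(x,\xi(x))$. By Lemma~\ref{lem:noise}(1) we may
replace them by independent draws from $\gamma\otimes\varphi$, at a cost of
$Cn^4\sqrt\theta=o(1)$ in total variation. The output is then, with probability $1-o(1)$,
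an independent sample from a law within $O(n^{-2})$ of $\pi$. This proves the claim.

By \eqref{eq:bad}, all $n$ points lie in $\Omega$ with probability $1-o(1)$. Hence the
laws $\mathbb P_1$ and $\mathbb P_{-1}$ of the observed data, averaged over $\Gamma$, are
within total variation $o(1)$ of each other.

\medskip\noindent{\bf Conclusion.}
Any estimator $T$ satisfies $\mathbb P_1(T\le0)+\mathbb P_{-1}(T\ge0)\ge1-o(1)$. By
\eqref{eq:sep}, its worst-case mean absolute error is at least $c\sigma$. Take
$k=\lfloor c_2/\eps^2\rfloor$ in case (1) and $k=\lfloor c_2\sqrt d/\eps\rfloor$ in case
(2), with $c_2$ so small that $c\sigma>\eps$. For $d^{-\eta}\le\eps\le\eps_0$ these values
of $k$ lie in the required ranges. Since $n\ge d^{ck}$, the theorem follows. \qed

\subsection{Proof of Corollary~\ref{cor:ratio}(2)}

For the upper bound, take $\Net$ from Lemma~\ref{lem:net} with
$k=\lceil C\sqrt d/\eps\rceil$. The minimum distance estimator over $\Net$, from a sample
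of size $n$, has expected $L_1$ error at most
$3\min_{q'\in\Net}\|p-q'\|_{L_1}+C\sqrt{\log(2|\Net|)/n}$; see \cite{DevL}. This is at
most $\eps$ for $n\ge d^{Ck}$.

For the lower bound, use case (2) above with $\delta=0$. Then $p_b=q_b$ is a random member
of $\Q$, and the $x$-marginal of $\pi$ is $\gamma$. So a sample of size
$\lfloor\theta^{-1/10}\rfloor$ from $q_b$ is, averaged over $\Gamma$, within total
variation $o(1)$ of a sample from $\gamma\in\Q$. On the other hand,
Lemma~\ref{lem:noise}(2) and \eqref{eq:bad} give
$\int\tilde q_b=e^{\sigma^2/2}+o_P(\sigma)$, and then
\[
\|q_b-\gamma\|_{L_1}=\E_\varphi\big|e^{\sigma u-\sigma^2/2}-1\big|+o_P(\sigma).
\]
This is at least $c\sigma$ with probability $1-o(1)$. The same two-point argument bounds
the worst-case expected $L_1$ error below by $c\sigma$, and we choose $k$ as in case (2).
\qed

\end{document}
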